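# Craig's Formula in Every Dimension and the Complete Monotonicity of the Symbol Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—The symbol error rate of the minimum distance detector, for a finite constellation of any dimension in additive white Gaussian noise, is written as a single integral of decaying exponentials in the signal to noise ratio (SNR). This extends Craig's formula for planar constellations. The weights are alternating sums of hyperbolic angles of the Voronoi facets, and are elementary functions up to dimension four. A necessary and sufficient condition on the geometry and the prior probabilities for complete monotonicity follows, which answers a question of Rajan and Tepedelenlioğlu. An equal-energy constellation with the origin in the interior of its convex hull is proved to have a completely monotone error rate if and only if its dimension is at most three. Without the convex hull hypothesis, completely monotone error rates occur in every dimension. For equiprobable symbols, however, even convexity at all SNR forces the peak SNR needed for a fixed error rate to grow at least linearly with the number of symbols. Applications to averaging and ordering over quasi-static fading channels are given.

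## I. Introduction

Much of the exact analysis of digital communication over fading channels rests on Craig's formula [2], [3]. It writes the symbol error rate (SER) of a planar constellation in additive white Gaussian noise (AWGN) as a mixture of decaying exponentials in the signal to noise ratio (SNR). The average SER over any fading law is then one integral of the Laplace transform of the channel gain. Since the mixture is positive, the SER is completely monotone (c.m.), and fading channels can be ranked by their Laplace transforms [4]. This paper determines what becomes of these facts in higher dimensions.

Loyka, Kostina and Gagnon showed that the SER is convex in dimensions one and two, and at high SNR in every dimension [5], [6]. Rajan and Tepedelenlioğlu [1] proved that in dimension $N\ge2$ the SER at SNR $\rho$ equals $\rho^{N/2-1}$ times a c.m. function. They showed that the vertices of a three-dimensional cube have a c.m. SER, and gave a numerical example in the same dimension which does not. Their test for complete monotonicity involves derivatives of an inverse Laplace transform. They left open the problem of expressing it through the constellation geometry and the prior probabilities.

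Exact expressions beyond the plane are known in special cases. These include the third and fourth powers of the Gaussian $Q$-function [7], certain orthogonal and related signal sets [8], three-dimensional constellations [9], and most regular polytopes [10]. We are not aware of an earlier Craig representation valid in all dimensions.

The geometric quantity that supplies one is the alternating angle sum of Gram and Poincaré. For a polytope in an even-dimensional hyperbolic space, this sum is proportional to the volume [11, Theorem 2.7]. Cho and Kim [12] extended volumes and the Gauss–Bonnet formula to figures crossing the ideal boundary. Kabluchko and Schange [11] expressed the hyperbolic angles and volumes of several families of polytopes as Gaussian integrals. Lemma 1 below goes in the opposite direction, and holds for every polyhedron.

In this work, Craig's formula is extended to all finite constellations (Theorem 1), and the open problem of [1] is solved (Corollary 1). The criterion reduces to a sharp dichotomy for constellations on a sphere whose centre is interior to their convex hull. Such a constellation has a c.m. SER exactly when its dimension is at most three (Theorem 2). This class contains every finite geometrically uniform constellation. Outside it, c.m. SERs exist in every dimension (Theorem 3). With equal priors, they cannot improve on the peak energy efficiency of planar modulation by more than a constant factor (Theorem 4).

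Section II collects the background, and Section III gives the system model. The main results are stated in Section IV and applied to fading channels in Section V. Section VI concludes. The longer proofs are in the appendices.

The following notation is used. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Q=1-\Phi$. The standard Gaussian density and measure on $\mathbb R^d$ are $\varphi_d$ and $\gamma_d$. The open ball of radius $r$ about the origin is $B_r$. An indicator is written $I[\cdot]$, and $T-k$ is the set $T$ with the element $k$ removed.

## II. Mathematical Preliminaries

### A. Complete Monotonicity

A smooth function $g$ on $(0,\infty)$ is c.m. if $(-1)^ng^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem [13], this holds exactly when $g$ is the Laplace transform of a nonnegative measure. By uniqueness of Laplace transforms, the transform of an integrable function $\mu$ is therefore c.m. exactly when $\mu\ge0$ almost everywhere.

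### B. The Laplace Transform Order

For a positive random variable $X$, let $L_X(s)=\mathbb E[e^{-sX}]$. We write $X_1\le_{\rm Lt}X_2$ if $L_{X_2}(s)\le L_{X_1}(s)$ for all $s>0$. In that case $\mathbb E[g(X_2)]\le\mathbb E[g(X_1)]$ for every c.m. function $g$.

### C. Polyhedra and Hyperbolic Angles

Let $P\subseteq\mathbb R^d$ be a polyhedron with nonempty interior, bounded or not. Let $a_k^{\rm T}x\le b_k$ be its non-redundant description, with $\|a_k\|=1$. Faces are taken to be nonempty, and $P$ itself counts as a face. For a face $G$, let $J(G)$ index the inequalities which are tight on all of $G$.

For $x\in B_r$, let $\xi_x\sim\mathcal N(0,\mathbf I-xx^{\rm T}/r^2)$. If $G$ meets $B_r$, choose $x\in G\cap B_r$ and put

$$\beta_r(G,P)=\Pr\left[a_k^{\rm T}\xi_x\le0\text{ for all }k\in J(G)\right].\tag{1}$$

The variables in (1) have covariances $a_k^{\rm T}a_l-b_kb_l/r^2$, so the choice of $x$ is irrelevant. If $B_r$ is viewed as the Klein model of hyperbolic space, then (1) is the normalized internal angle of $P$ at $G$; see [11, Proposition 2.4]. Our proofs use only (1).

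**Definition 1 (Angle Sum).** The angle sum of $P$ at radius $r$ is

$$\Omega_r(P)=\sum_{G:\,G\cap B_r\neq\emptyset}(-1)^{d-\dim G}\beta_r(G,P).\tag{2}$$

For $d=0$ it equals one.

The function $r\mapsto\Omega_r(P)$ is bounded and left-continuous. The angle $\beta_r$ equals $1$ at $P$ and $1/2$ at a facet. At a face of codimension two, where facets $k$ and $l$ meet, it equals $\alpha/2\pi$, with

$$\cos\alpha=\frac{b_kb_l-r^2a_k^{\rm T}a_l}{\sqrt{(r^2-b_k^2)(r^2-b_l^2)}}.\tag{3}$$

At a face of codimension three, where $m$ such angles meet, the spherical excess formula gives $(\alpha_1+\dots+\alpha_m-(m-2)\pi)/4\pi$. Thus $\Omega_r(P)$ is piecewise elementary when $d\le3$.

## III. System Model

The received vector is $y=s+z$, where $z\sim\mathcal N(0,\rho^{-1}\mathbf I)$. The symbol $s$ is drawn from a set $\mathcal S=\{s_1,\dots,s_M\}\subset\mathbb R^N$ of $M\ge2$ distinct points, with prior probabilities $p_1,\dots,p_M$. The detector returns the point of $\mathcal S$ nearest to $y$. Complex constellations are treated as real ones. The energy is not normalized unless stated, since scaling $\mathcal S$ only rescales $\rho$.

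Noise orthogonal to the affine hull of $\mathcal S$ does not affect the decision. We therefore assume that this hull is $\mathbb R^N$, and call $N$ the *dimension* of $\mathcal S$. For a centred constellation, it is the reduced dimension of [1].

Let $K_i$ be the Voronoi region of $s_i$, translated so that $s_i$ is at the origin. The SER is

$$P_{\rm e}(\rho)=1-\sum_{i=1}^Mp_i\,\gamma_N(\sqrt\rho\,K_i).\tag{4}$$

Put $b_{ij}=\|s_i-s_j\|/2$ and $d_{\min}=2\min_{i\ne j}b_{ij}$. Write $j\sim i$ if the bisector of $s_i$ and $s_j$ supports a facet $F_{ij}$ of $K_i$. We regard $F_{ij}$ as a polyhedron in $\mathbb R^{N-1}$, with origin at the midpoint of $s_i$ and $s_j$. This midpoint need not belong to $F_{ij}$.

**Definition 2 (Weight Function).** For $R>0$, let

$$\Lambda_i(R)=\sum_{j\sim i:\ b_{ij}<R}\frac{b_{ij}}{r_{ij}}\,\Omega_{r_{ij}}(F_{ij}),\qquad r_{ij}=\sqrt{R^2-b_{ij}^2}.\tag{5}$$

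The weight function of the constellation is $\Lambda=\sum_ip_i\Lambda_i$.

The faces which enter (5) are those at distance less than $R$ from $s_i$.

## IV. Craig's Formula for Multi-Dimensional Constellations

### A. The Representation

The representation follows from an identity between Gaussian measure and angle sums.

**Lemma 1.** For every polyhedron $P\subseteq\mathbb R^d$ with nonempty interior and every $t>0$,

$$\gamma_d(tP)=2t\int_0^\infty\varphi(tr)\,\Omega_r(P)\,dr.\tag{6}$$

*Proof:* See Appendix A.

The kernel in (6) does not depend on $d$. Applying the lemma to the Voronoi facets gives the following theorem.

**Theorem 1.** For every finite constellation, every choice of priors and every $\rho>0$,

$$P_{\rm e}(\rho)=\frac1\pi\sum_{i=1}^Mp_i\sum_{j\sim i}\int_0^{\pi/2}\Omega_{b_{ij}\cot\theta}(F_{ij})\exp\left(-\frac{\rho\,b_{ij}^2}{2\sin^2\theta}\right)d\theta.\tag{7}$$

Equivalently,

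$$P_{\rm e}(\rho)=\frac1\pi\int_0^\infty e^{-\rho R^2/2}\,\Lambda(R)\,\frac{dR}R,\tag{8}$$

where $\Lambda(R)/R$ is absolutely integrable.

*Proof:* See Appendix B.

In the plane, each facet is an interval and its angle sum is $0$, $1/2$ or $1$, so (7) is Craig's formula. Appendix B also covers polyhedra which do not contain the origin. Transition probabilities and bit error rates thus have representations of the same form.

As an example, let $\mathcal S$ be the vertex set of a regular four-dimensional polytope with unit circumradius. Suppose that $A$ edges meet at each vertex and $m$ cells meet at each edge. Let $R_1,R_2,R_3$ be the circumradii of an edge, a two-dimensional face and a cell. Each $F_{ij}$ is a cone over an $m$-gon. Its sides, edges and apex are at distances $R_2$, $R_3$ and $1$ from $s_i$. Formula (3) becomes

$$\sin^2\frac\alpha2=\frac{(R_2^2-R_1^2)(R^2-R_3^2)}{(R_3^2-R_1^2)(R^2-R_2^2)},$$

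and Theorem 1 gives

$$P_{\rm e}(\rho)=\frac A\pi\int_0^{\pi/2}w\!\left(\frac{R_1}{\sin\theta}\right)\exp\left(-\frac{\rho R_1^2}{2\sin^2\theta}\right)d\theta,$$

where

$$w(R)=\begin{cases}1,&R_1<R\le R_2,\\ 1-m/2,&R_2<R\le R_3,\\ 1-m/2+m\alpha/2\pi,&R_3<R\le1,\\ \tfrac12\left(1-m/2+m\alpha/2\pi\right),&R>1.\end{cases}$$

This includes the 120-cell and the 600-cell, for which [10] uses the union bound.

### B. The Geometric Criterion for Complete Monotonicity

The question left open in [1] can now be answered.

**Corollary 1.** The SER is c.m. if and only if, for every $R>0$,

$$\Lambda(R)=\sum_{i=1}^Mp_i\sum_{j\sim i:\ b_{ij}<R}\frac{b_{ij}}{r_{ij}}\,\Omega_{r_{ij}}(F_{ij})\ \ge\ 0.\tag{9}$$

*Proof:* By (8), $P_{\rm e}$ is the Laplace transform of the integrable function $\mu(u)=\Lambda(\sqrt{2u})/(2\pi u)$. It is therefore c.m. exactly when $\Lambda\ge0$ almost everywhere. Since $\Lambda$ is left-continuous, this is equivalent to (9). ∎

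Condition (9) is a finite sum of terms made from the priors and from the distances and angles of Voronoi faces. Two simple tests follow from it.

**Corollary 2.**

(a) If every $F_{ij}$ has at most two facets of its own, then the SER is c.m. for all priors. This holds if $N\le2$, if $M\le4$, or if $N=3$ and $\mathcal S$ lies on a sphere.

(b) Let $A_i$ be the number of points at distance $d_{\min}$ from $s_i$. If the SER is c.m., then $\sum_ip_iA_i\le6$, whatever the dimension.

*Proof:* See Appendix C.

Large hexagonal constellations show that the constant in (b) is best possible.

For another use of (9), take equiprobable $L$-ary pulse amplitude modulation with spacing $2b$ in each of $N$ coordinates. For $b<r<\sqrt2\,b$, the angle sum averaged over the facets is $1-(N-1)(1-1/L)$. This is negative when $N\ge4$ and $L\ge2$, and when $N=3$ and $L\ge3$. The cube of [1] is thus the only member of this family with $N\ge3$ and a c.m. SER.

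### C. Equal-Energy Constellations

For an important class of constellations, (9) depends on the dimension alone.

**Theorem 2.** Suppose that $\mathcal S$ lies on a sphere whose centre is in the interior of the convex hull of $\mathcal S$. Then, for any priors, the SER is c.m. if and only if $N\le3$.

*Proof:* See Appendix D.

The hypothesis holds whenever the isometries of $\mathcal S$ act transitively on it, because the centroid is then such a centre. Theorem 2 therefore settles the question for all finite geometrically uniform constellations. In particular:

- Coherent $M$-ary orthogonal and simplex signals have a c.m. SER exactly when $M\le4$.
- Biorthogonal signals have one exactly when $M\le6$.
- A binary linear code with antipodal signaling has a c.m. block error probability exactly when its generator matrix has at most three distinct nonzero columns.

Together with Corollary 2(a), this shows that five is the smallest number of points for which complete monotonicity can fail.

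### D. Constellations of Arbitrary Shape

It is suggested in [1, Section V-A] that complete monotonicity always fails from dimension four onward. This is not so.

**Theorem 3.** For every $N\ge2$ and $M\ge N+1$, there is an $M$-point constellation of dimension $N$ whose SER is c.m. for all priors.

*Proof:* See Appendix E.

When $M=N+1$ the points lie on a sphere, so the hypothesis on the centre in Theorem 2 cannot be dropped. The examples in Theorem 3 are nearly planar. The next result shows that, with equal priors, every other example also obeys the planar scaling of peak energy.

**Theorem 4.** Let the symbols be equiprobable, with $\|s_i\|\le1$ for all $i$. If the SER is convex on $(0,\infty)$, and in particular if it is c.m., then in any dimension

$$M\,(1-P_{\rm e}(\rho))\le\max\{5,\ 1+16\rho\},\qquad\rho>0.\tag{10}$$

*Proof:* See Appendix F.

Thus a fixed error rate requires a peak SNR of order at least $M$, as it does for square quadrature amplitude modulation. Orthogonal signals need only order $\log M$.

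## V. Applications

Consider quasi-static fading known at the receiver. If the channel gain is $X>0$, the average SER is $\mathbb E[P_{\rm e}(\rho X)]$.

### A. Average Symbol Error Rates

The weights in (7) are bounded, so Fubini's theorem gives

$$\mathbb E[P_{\rm e}(\rho X)]=\frac1\pi\sum_{i=1}^Mp_i\sum_{j\sim i}\int_0^{\pi/2}\Omega_{b_{ij}\cot\theta}(F_{ij})\,L_X\!\left(\frac{\rho\,b_{ij}^2}{2\sin^2\theta}\right)d\theta.\tag{11}$$

The moment generating function method of [3] thus applies to every finite constellation. The weights are computed once, and serve for all SNRs and fading laws. For Nakagami-$m$ fading with unit mean gain, $L_X(s)=(1+s/m)^{-m}$. For maximal ratio combining of independent branches, $L_X$ is a product over the branches. Compound Gaussian noise $\sqrt V z$, with $V>0$ independent of $z$, corresponds to $X=1/V$.

### B. Stochastic Ordering

Condition (9) identifies exactly the constellations which the Laplace transform order can be used to rank channels for.

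**Corollary 3.** Fix a constellation and its priors. If (9) holds for all $R$, then $X_1\le_{\rm Lt}X_2$ implies $\mathbb E[P_{\rm e}(\rho X_2)]\le\mathbb E[P_{\rm e}(\rho X_1)]$ for all $\rho>0$. Otherwise, this implication fails for some $X_1,X_2$ with equal means.

*Proof:* The first statement follows from Corollary 1. The second uses a standard finite difference argument. Since $P_{\rm e}\ge0$ and $P_{\rm e}'\le0$, failure of (9) gives $n\ge2$ and $x>0$ with $(-1)^nP_{\rm e}^{(n)}(x)<0$. Let $Z$ be binomial with parameters $n$ and $1/2$. Let $X_1$ and $X_2$ have the law of $x+hZ$, conditioned on $Z$ being even and odd respectively. Then

$$\mathbb E[g(X_1)]-\mathbb E[g(X_2)]=2^{1-n}\sum_{k=0}^n(-1)^k\binom nk g(x+kh).$$

This is positive for decaying exponentials and zero for linear $g$. It is negative for $g=P_{\rm e}$ when $h>0$ is small. ∎

One might hope that a stronger order ranks channels for all constellations of a given higher dimension. Among channels of equal mean gain, no nontrivial order does.

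**Theorem 5.** Let $X_1$ and $X_2$ be positive with the same finite mean. Suppose that $\mathbb E[P_{\rm e}(\rho X_2)]\le\mathbb E[P_{\rm e}(\rho X_1)]$ for all $\rho>0$ and all equiprobable constellations $\{1,\dots,L\}^3$, $L\ge2$. Then $X_1$ and $X_2$ have the same distribution.

*Proof:* As $L\to\infty$, $1-P_{\rm e}(\rho)$ tends to $\psi(\rho)=(1-2Q(\sqrt\rho/2))^3$. Hence the continuous function $D(\rho)=\mathbb E[\psi(\rho X_2)]-\mathbb E[\psi(\rho X_1)]$ is nonnegative. Since $\psi(\rho)\le\min\{1,\rho^{3/2}\}$, the constant $c_q=\int_0^\infty\psi(\rho)\rho^{-1-q}d\rho$ is finite and positive for $0<q\le1$. Moreover,

$$\int_0^\infty D(\rho)\rho^{-1-q}d\rho=c_q\left(\mathbb E[X_2^q]-\mathbb E[X_1^q]\right).$$

Taking $q=1$ shows that $D\equiv0$. The moment generating functions of $\log X_1$ and $\log X_2$ then agree on $(0,1)$, so the laws agree. ∎

For higher dimensions, [1] proposes the order defined by $\mathbb E[X_1^qe^{-\rho X_1}]\ge\mathbb E[X_2^qe^{-\rho X_2}]$ for all $\rho>0$. When $q>0$, both sides integrate to $\Gamma(q)$ against $\rho^{q-1}d\rho$, so they must be equal. That order therefore relates only identically distributed gains, even without a condition on the means.

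## VI. Conclusions

Craig's formula holds in every dimension once each Voronoi facet is weighted by its hyperbolic angle sum. The SER is c.m. exactly when the resulting weight function is nonnegative. For constellations on a sphere centred inside their convex hull, this happens exactly in dimensions up to three.

The weights are elementary for $N\le4$. For larger $N$ they involve solid angles of cones of dimension up to $N-1$, and the number of faces can be exponential. The computational complexity of testing (9) in high dimensions is not addressed here.

## Appendix A: Proof of Lemma 1

Since $\Omega_{tr}(tP)=\Omega_r(P)$, we may take $t=1$. The case $d=0$ is immediate. We show that the angle sum is linear in the indicator of the polyhedron, reduce to special cones, and compute both sides for those cones. The reduction uses ideas from [14] and [15].

*Step 1: Linearity.* The facet hyperplanes of $P$ partition $\mathbb R^d$ into relatively open convex cells. Let $f$ be constant on each $d$-dimensional cell. For a cell $c$ meeting $B_r$, choose $x\in c\cap B_r$ and put

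$$f_r(c)=\mathbb E\Big[\lim_{\epsilon\downarrow0}f(x+\epsilon\xi_x)\Big].$$

The limit is determined by $c$ and by the signs of $a_k^{\rm T}\xi_x$ for the hyperplanes containing $c$. These signs are almost surely nonzero, and their joint law does not depend on $x$. Hence

$$\Omega_r(f)=\sum_{c:\,c\cap B_r\ne\emptyset}(-1)^{d-\dim c}f_r(c)$$

is well defined and linear in $f$. It ignores the values of $f$ on the hyperplanes.

Now let $f$ be the indicator of a $d$-dimensional polyhedron $P'$ bounded by some of these hyperplanes. Then $f_r(c)=0$ for cells outside $P'$, and $f_r(c)=\beta_r(G,P')$ for cells in the relative interior of a face $G$.

If $G$ meets $B_r$, the sum of $(-1)^{\dim c}$ over the latter cells which meet $B_r$ is $(-1)^{\dim G}$. To see this, start from the relatively open convex set $\operatorname{relint}G\cap B_r$ and insert the hyperplanes one at a time. Each cut replaces a piece of dimension $k$ by two of dimension $k$ and one of dimension $k-1$, which preserves the sum. Therefore $\Omega_r(f)=\Omega_r(P')$.

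*Step 2: Reduction to cones.* For an index set $J$ and signs $\sigma_k=\pm1$, let

$$P_{J,\sigma}=\{x:\sigma_k(a_k^{\rm T}x-b_k)\ge0\text{ for all }k\in J\}.$$

Call this set an *outward cone* if two conditions hold. First, the $a_k$, $k\in J$, are linearly independent. Second, the point $v$ of the flat $\{a_k^{\rm T}x=b_k,\ k\in J\}$ nearest to the origin is a nonnegative combination of the $\sigma_ka_k$. For $J=\emptyset$ this gives $\mathbb R^d$, with $v=0$.

Let $H_k=I[a_k^{\rm T}x\ge b_k]$. Almost everywhere, the indicator of $P_{J,\sigma}$ equals $\pm\prod_{k\in J}H_k$ plus a linear combination of shorter products.

If the $a_k$, $k\in J$, are independent, then $v$ lies in their span, and some choice of signs gives an outward cone. If they are dependent, take a nontrivial relation $\sum\lambda_ka_k=0$ with $\sum\lambda_kb_k\ge0$, and choose signs with $\sigma_k\lambda_k\ge0$. On $P_{J,\sigma}$ the numbers $\lambda_k(a_k^{\rm T}x-b_k)$ are nonnegative and have a nonpositive sum. They all vanish, so $P_{J,\sigma}$ is a null set.

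By induction on $|J|$, every product of the $H_k$ is almost everywhere a linear combination of indicators of outward cones. The same is then true of the indicator of $P$, which is almost everywhere $\prod_k(1-H_k)$. By Step 1, it suffices to prove (6) for outward cones.

*Step 3: Outward cones.* Write the cone as $v+C$, where $C=\{z:n_k^{\rm T}z\ge0,\ k\in J\}$ and $n_k=\sigma_ka_k$. We have $v^{\rm T}z\ge0$ on $C$. Hence the cone misses $B_r$ when $r\le\|v\|$, and its angle sum is then zero.

Its faces correspond to the subsets of $J$, and all contain $v$. For $r>\|v\|$, inclusion–exclusion and the symmetry of $\xi_v$ give

$$\Omega_r(v+C)=\sum_{J'\subseteq J}(-1)^{|J'|}\Pr[n_k^{\rm T}\xi_v\ge0,\ k\in J']=\Pr[\xi_v\in C].$$

With $u=\sqrt{r^2-\|v\|^2}$, the density of $\xi_v$ is $(r/u)\varphi_d(z)\exp(-(v^{\rm T}z)^2/2u^2)$. We use $r\,dr=u\,du$ and the classical integral $\int_0^\infty2\varphi(u)e^{-a^2/2u^2}du=e^{-|a|}$ to obtain

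$$\begin{aligned}\int_0^\infty2\varphi(r)\,\Omega_r(v+C)\,dr&=e^{-\|v\|^2/2}\int_C\varphi_d(z)\int_0^\infty2\varphi(u)e^{-(v^{\rm T}z)^2/2u^2}du\,dz\\&=\int_C\varphi_d(z)e^{-v^{\rm T}z-\|v\|^2/2}dz=\gamma_d(v+C).\end{aligned}$$

This proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Let $K\subseteq\mathbb R^N$ be any polyhedron with nonempty interior and non-redundant description $a_j^{\rm T}x\le b_j$, $\|a_j\|=1$. The $b_j$ may have either sign. Regard its facet $F_j$ as a polyhedron in $\mathbb R^{N-1}$ with origin $b_ja_j$, and put

$$\Lambda_K(R)=\sum_{j:\,|b_j|<R}\frac{b_j}{r_j}\,\Omega_{r_j}(F_j),\qquad r_j=\sqrt{R^2-b_j^2}.$$

For $t>0$ we have $\gamma_N(tK)=\int_Kt^N\varphi_N(tx)\,dx$. The derivative of the integrand in $t$ is the divergence of the field $t^{N-1}\varphi_N(tx)\,x$. Gaussian decay justifies differentiation under the integral and the use of the divergence theorem, so

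$$\frac d{dt}\gamma_N(tK)=\sum_jb_j\,\varphi(tb_j)\,\gamma_{N-1}(tF_j).$$

Insert (6), and substitute $R^2=r^2+b_j^2$ in the $j$th term. Since $2\varphi(tb_j)\varphi(tr)=\pi^{-1}e^{-t^2R^2/2}$, this gives

$$\frac d{dt}\gamma_N(tK)=\frac t\pi\int_0^\infty e^{-t^2R^2/2}R\,\Lambda_K(R)\,dR.\tag{12}$$

The angle sums are bounded, and $\int_b^\infty b\,R^{-1}(R^2-b^2)^{-1/2}dR=\pi/2$ for $b>0$. Thus $\Lambda_K(R)/R$ is absolutely integrable. Integrating (12) over $t>\sqrt\rho$ and applying Fubini's theorem, we get

$$\lim_{t\to\infty}\gamma_N(tK)-\gamma_N(\sqrt\rho\,K)=\frac1\pi\int_0^\infty e^{-\rho R^2/2}\Lambda_K(R)\frac{dR}R.$$

The limit is one if the origin is interior to $K$, and zero if the origin is outside $K$. Taking $K=K_i$ and using (4) gives (8). The substitution $R=b_{ij}/\sin\theta$ in each term gives (7). ∎

## Appendix C: Proof of Corollary 2

(a) A polyhedron with at most two facets has no face of codimension greater than two. If it misses $B_r$, its angle sum is zero. Otherwise the sum is at least $1-2\cdot\frac12=0$. Hence (9) holds.

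If $N\le2$, each $F_{ij}$ is a point or an interval. If $M\le4$, each $K_i$ has at most three facets, so each $F_{ij}$ has at most two. If $\mathcal S$ lies on a sphere in $\mathbb R^3$, the Voronoi regions are cones with apex at its centre, and each $F_{ij}$ is a planar convex cone. The hypothesis holds in all three cases.

(b) A point on a proper face of $F_{ij}$ is at the same distance $R$ from $s_i$, $s_j$ and a third constellation point. The squared distances between these three points sum to at most $9R^2$, so $R\ge d_{\min}/\sqrt3$.

For $R\le d_{\min}/\sqrt3$, every angle sum in (5) is therefore $0$ or $1$. It is $1$ when $\|s_i-s_j\|=d_{\min}$, because the midpoint of such a pair is strictly nearer to them than to any other point of $\mathcal S$.

The range $d_{\min}/2<R<d_{\min}/\sqrt3$ corresponds to $\pi/3<\theta<\pi/2$ for these pairs. If $\Lambda\ge0$, letting $\rho\downarrow0$ in (8) gives

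$$1\ge\frac1\pi\int_{d_{\min}/2}^{d_{\min}/\sqrt3}\Lambda(R)\frac{dR}R\ge\frac16\sum_ip_iA_i.\qquad∎$$

## Appendix D: Proof of Theorem 2

The case $N\le3$ is covered by Corollary 2(a). Let $N\ge4$, and take the sphere to be the unit sphere about the origin. We compare each Voronoi region with its reflection through its apex. This yields an integral identity which forces $\Lambda$ to be negative somewhere in $(0,1)$.

*Step 1: Extension to negative amplitudes.* We have $K_i=C_i-s_i$, where

$$C_i=\{y:s_i^{\rm T}y\ge s_j^{\rm T}y\text{ for all }j\}.$$

The origin is interior to the convex hull, so there is $c>0$ with $\max_js_j^{\rm T}y\ge c\|y\|$ for all $y$. In particular, $s_i^{\rm T}y\ge0$ on $C_i$.

For $w\perp s_i$, the point $us_i+w$ lies in $C_i$ exactly when

$$u\ge\kappa_i(w):=\max_{j\ne i}\frac{s_j^{\rm T}w}{1-s_i^{\rm T}s_j}.$$

The function $\kappa_i$ is positively homogeneous, and $\kappa_i(w)\ge c\|w\|/2$.

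Let $Y=\kappa_i(w)$, where $i$ is drawn from the prior and $w$ is standard Gaussian in $s_i^\perp$. Given $i$ and the direction of $w$, the variable $Y$ is a chi variable with $N-1$ degrees of freedom, multiplied by a factor of at least $c/2$. So $Y>0$ almost surely, and its density is at most a constant times $y^{N-2}$.

For every real $t$,

$$\sum_ip_i\,\gamma_N(C_i-ts_i)=\mathbb E[\Phi(t-Y)].\tag{13}$$

Let $f(t)=\mathbb E[\varphi(t-Y)]$ be the derivative of this function. For $t>0$ we have $C_i-ts_i=tK_i$, so (12) gives

$$f(t)=\frac t\pi\int_0^\infty e^{-t^2R^2/2}R\,\Lambda(R)\,dR.\tag{14}$$

*Step 2: Reflection.* Let $K_i'=-C_i-s_i$, the reflection of $K_i$ through its apex $-s_i$. It has the same facet hyperplanes as $K_i$, with every inequality reversed. Thus each $b_{ij}$ is replaced by $-b_{ij}$.

For $y\in C_i$ we have $\|y+s_i\|\ge1$. Hence $K_i'$ misses $B_1$, and $\Lambda_{K_i'}(R)=0$ for $R\le1$.

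For $R>1$, the apex lies in $B_R$ and belongs to every face of both cones. All angles (1) of their facets may be evaluated there. By the symmetry of the Gaussian law, corresponding angles are equal. Therefore

$$\Lambda_{K_i'}(R)=-\Lambda_i(R)\,I[R>1].$$

For $t>0$ we have $\gamma_N(tK_i')=\gamma_N(C_i+ts_i)$. Differentiating, and using (12) and (13), we find

$$f(-t)=\frac t\pi\int_1^\infty e^{-t^2R^2/2}R\,\Lambda(R)\,dR.$$

Subtracting this from (14) yields

$$f(t)-f(-t)=\frac t\pi\int_0^1e^{-t^2R^2/2}R\,\Lambda(R)\,dR.\tag{15}$$

Both sides are odd, so (15) holds for all real $t$.

*Step 3: The integral identity.* The function $\Lambda$ vanishes near zero and is integrable on $(0,1)$, which justifies the changes of order of integration below. For $a>0$,

$$\int_{\mathbb R}te^{-a^2t^2/2}\sin(\omega t)\,dt=\sqrt{2\pi}\,\omega\,a^{-3}e^{-\omega^2/2a^2}.\tag{16}$$

Multiply (15) by $\sin(\omega t)$ and integrate over $t\in\mathbb R$. The left side becomes $2e^{-\omega^2/2}\mathbb E[\sin(\omega Y)]$. By (16),

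$$\mathbb E[\sin(\omega Y)]=\frac\omega{\sqrt{2\pi}}\int_0^1e^{-\omega^2(R^{-2}-1)/2}R^{-2}\Lambda(R)\,dR.$$

Now multiply by $\omega e^{-\epsilon^2\omega^2/2}$, where $\epsilon>0$, and integrate over $\omega\in\mathbb R$. Applying (16) on the left, we obtain

$$\sqrt{2\pi}\,\epsilon^{-3}\,\mathbb E\big[Ye^{-Y^2/2\epsilon^2}\big]=\int_0^1\frac{R\,\Lambda(R)}{(1-R^2+\epsilon^2R^2)^{3/2}}\,dR.\tag{17}$$

The left side of (17) is strictly positive. By the bound on the density of $Y$ it is $O(\epsilon^{N-3})$, so it tends to zero as $\epsilon\downarrow0$. If $\Lambda$ were nonnegative on $(0,1)$, the right side could not decrease as $\epsilon\downarrow0$. This is a contradiction. Hence (9) fails, and the SER is not c.m. ∎

## Appendix E: Proof of Theorem 3

We lift a convex polygon into $\mathbb R^N$ one dimension at a time. The terms of (5) are first regrouped so that the new ones can be shown to be small. The grouping is the one familiar from the Morse theory of Delaunay complexes [16].

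Call an $M$-point set in $\mathbb R^n$ *generic* if any $n+1$ of its points are affinely independent and no $n+2$ lie on a sphere. Generic sets are dense. Subsets are identified with their index sets.

For an affinely independent subset $T$, let $c_T$ be its circumcentre within its affine hull, and $R_T$ its circumradius. Let $\lambda_{T,k}$, $k\in T$, be the barycentric coordinates of $c_T$. The point $c_{T-k}$ is the orthogonal projection of $c_T$ onto the affine hull of $T-k$. Hence $\lambda_{T,k}=0$ exactly when $R_{T-k}=R_T$. Call $T$ *critical* if all other points are at distance greater than $R_T$ from $c_T$.

*Step 1: Regrouping.* Let $\mathcal S$ be generic, with all $\lambda_{T,k}\ne0$. Fix $i\ne j$, and put $u_k=s_k-s_i$.

The constellation points nearest to any given point are cospherical, and so affinely independent. Hence the faces of $F_{ij}$ are the nonempty sets $G_U$, $U\supseteq\{i,j\}$, where $G_U$ consists of the points for which every element of $U$ is a nearest constellation point. The face $G_U$ has codimension $|U|-2$ in $F_{ij}$. Its tight inequalities are indexed by $U\setminus\{i,j\}$.

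The point of $G_U$ nearest to $s_i$ lies in the relative interior of some $G_T$, $T\supseteq U$. It therefore equals $c_T$, and $T$ is critical. Conversely, let $T\supseteq U$ be critical. Since $c_T-s_i=\sum_{k\in T-i}\lambda_{T,k}u_k$, the Karush–Kuhn–Tucker conditions show that $c_T$ is the nearest point of $G_U$ exactly when $\lambda_{T,k}<0$ for all $k\in T\setminus U$.

Group the faces by their nearest point, and evaluate their angles at that point. Inclusion–exclusion over the indices with $\lambda_{T,k}<0$, followed by Gaussian symmetry, gives

$$\Omega_{r_{ij}}(F_{ij})=\sum_{\substack{T\supseteq\{i,j\}\text{ critical}\\ R_T<R}}(-1)^{m_T}\,\omega_T,\qquad \omega_T=\Pr\big[\lambda_{T,k}u_k^{\rm T}\xi\ge0,\ k\in T\setminus\{i,j\}\big].\tag{18}$$

Here $m_T$ counts the $k\in T\setminus\{i,j\}$ with $\lambda_{T,k}>0$. The vector $\xi$ is centred Gaussian in $u_j^\perp$, with covariance $\mathbf I-vv^{\rm T}/r_{ij}^2$, where $v=c_T-(s_i+s_j)/2$. We have $\omega_T=1$ for pairs and $\omega_T=1/2$ for triples. If $j\not\sim i$, the sum in (18) is empty.

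*Step 2: Pairs and triples.* Let $\mathcal S_0\subset\mathbb R^2$ be the vertex set of a convex $M$-gon for which the radii $R_T$ of all pairs and triples are distinct. Almost every convex polygon has this property. Then $\mathcal S_0$ is generic, no $\lambda_{T,k}$ vanishes, and no further point lies on the circle with centre $c_T$ and radius $R_T$.

Hence there is a neighbourhood $\mathcal U$ of $\mathcal S_0$, among $M$-point sets in $\mathbb R^N$, on which the following are constant:

- the critical pairs and triples;
- the signs of their barycentric coordinates;
- the order of their radii.

We choose $\mathcal U$ so small that the radii of all pairs and triples remain in a fixed interval $[b_-,b_+]$, with $b_->0$.

For a set in $\mathcal U$, the part of (18) with $|T|\le3$ is a step function of $R$. It takes the same sequence of values as it does for $\mathcal S_0$. For $\mathcal S_0$ it is either zero or the angle sum of an interval, so it is nonnegative. If $i$ and $j$ are adjacent vertices of the polygon, that interval is a half-line, and the value is $1/2$ for $R>b_+$.

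*Step 3: Lifting.* Fix $0<\epsilon\le1/2$. We claim that for $n=2,\dots,N$ there is a generic set in $\mathbb R^n$, belonging to $\mathcal U$, such that

$$R_{T-k}<\epsilon R_T\qquad\text{whenever }4\le|T|\le n+1\text{ and }k\in T.\tag{19}$$

For $n=2$, take $\mathcal S_0$. Given such a set in $\mathbb R^n$, perturb it slightly to a generic set in $\mathbb R^{n+1}$. The radii of subsets with at most $n+1$ points vary continuously.

For $|T|=n+2$, the radius $R_T$ tends to infinity as the perturbation tends to zero. Otherwise, a subsequence of the circumspheres would converge, and $n+2$ of the original points would be cospherical. A small enough perturbation therefore satisfies (19) in dimension $n+1$.

Let $\mathcal S$ be the set obtained for $n=N$. It has dimension $N$. By (19) and Step 2, no $\lambda_{T,k}$ vanishes, so (18) applies.

*Step 4: The remaining terms.* Let $T$ appear in (18), with $|T|\ge4$. Let $E$ be the intersection of $u_j^\perp$ with the span of the $u_k$, $k\in T$. It contains $v$ and has dimension $|T|-2\ge2$.

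For $k\in T\setminus\{i,j\}$, put $g_k=c_T-c_{T-k}\in E$. Then $u_l^{\rm T}g_k=0$ for $l\in T-k$, and

$$\lambda_{T,k}u_k^{\rm T}g_k=(c_T-s_i)^{\rm T}g_k=\|g_k\|^2>0.$$

Thus $\omega_T$ is the probability that the projection of $\xi$ onto $E$ lies in the cone generated by the $g_k$.

Since $v-g_k$ is orthogonal to $g_k$, the angle between $g_k$ and $v$ is acute. Its squared sine is

$$\frac{R_{T-k}^2-b_{ij}^2}{R_T^2-b_{ij}^2}<\epsilon^2.$$

The cone therefore lies within the angle $\arcsin\epsilon$ of $v$. The component of $\xi$ along $v$ has variance at most one. Its component along a unit vector of $E$ orthogonal to $v$ is independent of this, with variance one. Hence

$$\omega_T\le\pi^{-1}\arcsin\epsilon\le\epsilon/2.$$

Also, $b_{ij}\le R_{T-k}<\epsilon R$, so $b_{ij}/r_{ij}\le2b_+/R$. There are at most $M2^M$ pairs $(j,T)$. The terms with $|T|\ge4$ thus contribute at most $M2^M\epsilon\,b_+/R$ in absolute value to $\Lambda_i(R)$. They are absent when $R\le b_-/\epsilon$.

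Choose $\epsilon<b_-/(M2^{M+1}b_+)$. For $R\le b_-/\epsilon$, Step 2 gives $\Lambda_i(R)\ge0$. For larger $R$ we have $R>b_+$, and a polygon neighbour of $i$ gives

$$R\,\Lambda_i(R)\ge b_-/2-M2^M\epsilon\,b_+>0.$$

Every $\Lambda_i$ is therefore nonnegative, and (9) holds for all priors. ∎

## Appendix F: Proof of Theorem 4

Let $g$ be standard Gaussian in $\mathbb R^N$, and put $w=\mathbb E[\max_is_i^{\rm T}g]>0$. For equal priors,

$$W(t):=M(1-P_{\rm e}(t^2))=\int\max_i\varphi_N(y-ts_i)\,dy=\mathbb E\Big[\exp\max_i\big(ts_i^{\rm T}g-\tfrac12t^2\|s_i\|^2\big)\Big].$$

In particular, $W(0^+)=1$.

We use the following inequality from [17]. For any centred, jointly Gaussian $Z_1,\dots,Z_M$,

$$\mathbb E\Big[\exp\max_i\big(Z_i-\tfrac12\mathbb E[Z_i^2]\big)\Big]\le\exp\mathbb E\Big[\max_iZ_i\Big].$$

Together with Jensen's inequality and $\|s_i\|\le1$, it gives

$$e^{tw-t^2/2}\le W(t)\le e^{tw}.\tag{20}$$

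Let $\tau=1.6/w$. For $t\le\tau$, we have $W(t)\le e^{1.6}<5$. If $P_{\rm e}$ is convex, then $(W(t)-1)/t^2$ is nonincreasing. So for $t\ge\tau$,

$$W(t)\le1+\frac{e^{1.6}-1}{1.6^2}\,w^2t^2\le1+1.55\,w^2t^2.\tag{21}$$

Suppose that $x=w^2\ge10.3$. Then $w\ge\tau$, and (20) and (21) at $t=w$ give $(1+1.55x^2)e^{-x/2}\ge1$. The left side is decreasing for $x\ge4$, and is less than $166/172$ at $x=10.3$. This is a contradiction.

Hence $w^2<10.3$, and (21) gives $W(t)\le1+16t^2$ for $t\ge\tau$. This proves (10). ∎
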